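# EXACT AND APPROXIMATE RANK-ONE LINES IN THE COMPUTATION OF RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolzmann's algorithm convexifies a function along the rank-one lines of a grid of width $h$ in $\mathbb M^{m\times n}$, $m,n\ge2$. We ask which grid lines it ought to use. For Lipschitz functions that agree with a rank-one convex minorant outside a ball, the lines within an angle of order $h^{1/2}$ of the rank-one cone give an $L^\infty$ error $O(h^{1/2})$. If $\max\{m,n\}\ge3$, no choice of grid lines has a better worst-case order, and exact rank-one lines leave a worst-case error of at least $ch^{2/5}$.

**Key words.** rank-one convex envelope, laminates, direction sets, optimal order of convergence

**AMS subject classifications.** 65N12, 65N15, 49J45

## 1. Introduction

The rank-one convex envelope $f^{rc}$ of $f:\mathbb M^{m\times n}\to\mathbb R$ is the greatest minorant of $f$ that is convex on every line with a direction of rank one. Dolzmann [Do] approximates it by restricting $f$ to a uniform grid and convexifying repeatedly along a family of grid lines. Which family gives the smallest error? The obvious candidate consists of all rank-one lines in the grid. Indeed, [Do] stresses that its convergence proof depends on excluding lines that are of rank one only up to a tolerance.

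For exact rank-one lines, Dolzmann and Walkington [DW] proved an error bound of order $h^{1/3}$. Bartels [Ba] obtained order $h$ for a modified scheme that interpolates between grid points. To our knowledge both estimates require a bound on the order of the laminates that represent $f^{rc}$. Oberman and Ruan [OR] proved convergence without such a bound, and without a rate, by means of viscosity solutions. These methods are used in damage mechanics [BKN] and in experiments on Morrey's problem [GT]. All of them work with directions of rank exactly one.

We show that approximate rank-one lines are better in the worst case, provided that the tolerance is relative and suitably coupled to $h$. For Lipschitz functions that agree with a rank-one convex minorant outside a ball, the worst-case errors are as follows.

| | all exact rank-one lines | best family of grid lines | optimal tolerance |
|---|---|---|---|
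| laminates of any order, $\max\{m,n\}\ge3$ | $\ge c\,h^{2/5}$ | $\asymp h^{1/2}$ | $h^{1/2}$ |
| laminates of bounded order, all $m,n\ge2$ | $\asymp h^{1/2}$ | $\asymp h^{2/3}$ | $h^{2/3}$ |

The upper bound in the first row also holds for $m=n=2$. The lower bounds concern convexification along grid lines, and do not apply to schemes with interpolation.

Two facts explain the table. First, errors in the directions of a laminate add up like the increments of a martingale. A relative tolerance $\tau$ therefore costs $O(\tau)$, however many splittings there are. Second, exactness is arithmetically expensive. An integer rank-one matrix that resolves the direction $(1,\theta)\otimes(1,\theta)$ has size at least of order $\theta^{-2}$, whereas size $\theta^{-1}$ suffices if the entry $\theta^2$ is dropped.

Section 2 fixes the notation, and section 3 states the results. The upper bounds are proved in section 4. Section 5 contains the three examples that give the lower bounds.

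## 2. Preliminaries

Let $m,n\ge2$, $\mathbb M=\mathbb M^{m\times n}$ and $d=mn$. We use the Euclidean norm and write $B_r$ for the closed ball of radius $r$ about $0$. The positive constants $c,C,h_0$ depend only on $m$ and $n$.

Let $\Lambda$ be the cone of matrices of rank at most one. The *defect* of $R$ is $\operatorname{def}R=\operatorname{dist}(R,\Lambda)/|R|$, with $\operatorname{def}0=0$. Let $M(R)$ be the vector of $2\times2$ minors of $R$. In terms of the singular values, $|M(R)|^2=\sum_{i<j}\sigma_i^2\sigma_j^2$, so
$$
c\,|R|^2\operatorname{def}R\le|M(R)|\le|R|^2\operatorname{def}R. \tag{2.1}
$$

We write $\Delta_Ru(F)=u(F+R)+u(F-R)-2u(F)$. As is customary for rank-one convex functions (see, e.g., [MS]), we glue by taking maxima:
$$
u=\max\{u_1,u_2\},\quad u(F)=u_1(F)\quad\Longrightarrow\quad\Delta_Ru(F)\ge\Delta_Ru_1(F). \tag{2.2}
$$

We describe laminates as martingales, in the spirit of [AH]. A *splitting process* from $F$ is a martingale $F=X_0,X_1,\dots,X_k$ on a finite binary tree. Zero increments are allowed, and $X=X_k$ denotes the final value. Orthogonality of the increments gives
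$$
\sum_j\mathbb E|X_{j+1}-X_j|^2=\mathbb E|X-F|^2=\mathbb E|X|^2-|F|^2. \tag{2.3}
$$
If all increments lie in $\Lambda$, the process is a *laminate* of order at most $k$. It is *symmetric* if its increments are $\pm S_j$ with equal probabilities, where $S_j$ is determined by the past.

**Definition 2.1.** The class $\mathcal F$ consists of all $1$-Lipschitz functions $f:\mathbb M\to\mathbb R$ for which there is a rank-one convex $g\le f$ with $f=g$ outside $B_1$.

**Lemma 2.2** (see [Do, Lemmas 2.2 and 2.4]). *If $f\in\mathcal F$, then $f^{rc}(F)=\inf\mathbb Ef(X)$, the infimum being taken over all laminates from $F$. For $F\in B_1$ it suffices to take laminates with values in $B_1$.*

Let $\mathcal F_k\subset\mathcal F$ be the subclass for which laminates in $B_1$ of order at most $k$ suffice for all $F\in B_1$.

## 3. Discretization and statement of the results

Let $\mathbb L_h=h\mathbb Z^{m\times n}$ and $\mathcal G_h=\mathbb L_h\cap B_2$. A *direction set* is any set $\mathcal R$ of nonzero integer matrices, and it may depend on $h$. A *step* is an element of $\mathbb L_h$ that is a real multiple of an element of $\mathcal R$. A function $u:\mathcal G_h\to\mathbb R$ is *$\mathcal R$-convex* if $\Delta_Ru(F)\ge0$ whenever $R$ is a step and $F,F\pm R\in\mathcal G_h$.

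The algorithm of [Do] starts from $f|_{\mathcal G_h}$ and sweeps repeatedly through the grid lines with directions in $\mathcal R$. On each line it replaces the current values by their one-dimensional convex envelope. The iterates decrease and stay above every $\mathcal R$-convex minorant of $f$, including the constant $\min_{\mathcal G_h}f$. They therefore converge to the largest such minorant, which we call $f^h_{\mathcal R}$. Define
$$
\operatorname{err}(h,\mathcal R)=\sup_{f\in\mathcal F}\ \max_{\mathcal G_h\cap B_1}|f^h_{\mathcal R}-f^{rc}|,
$$
and define $\operatorname{err}_k(h,\mathcal R)$ in the same way with $\mathcal F_k$. For $0\le\tau\le1$ let
$$
\mathcal R_\tau=\{R\in\mathbb Z^{m\times n}\setminus\{0\}:\operatorname{def}R\le\tau\}.
$$
The directions used in [Do], [DW], [OR] belong to $\mathcal R_0$. From now on $0<h\le h_0$.

**Theorem 3.1.**

(i) *For $0<\tau\le1$,*
$$
\operatorname{err}(h,\mathcal R_\tau)\le C\Big(\tau+\frac h\tau\Big).
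$$
*In particular, the error is at most $Ch^{1/2}$ for $\tau=h^{1/2}$.*

(ii) *If $\max\{m,n\}\ge3$, then $\operatorname{err}(h,\mathcal R)\ge c\,h^{1/2}$ for every direction set $\mathcal R$.*

Exact rank-one lines cannot reach this order.

**Theorem 3.2.** *Let $\max\{m,n\}\ge3$. For each $h$ there is $f_h\in\mathcal F$ whose restriction to $\mathcal G_h$ is $\mathcal R_0$-convex and which satisfies*
$$
f_h(0)-(f_h)^{rc}(0)\ge c\,h^{2/5}.
$$
*Hence $\operatorname{err}(h,\mathcal R)\ge c\,h^{2/5}$ for every $\mathcal R\subset\mathcal R_0$.*

For laminates of bounded order we can determine the effect of every tolerance.

**Theorem 3.3.** *For $k\ge1$ and $0\le\tau\le1$,*
$$
c\Big(\tau+\frac h{\sqrt{\tau+h}}\Big)\le\operatorname{err}_k(h,\mathcal R_\tau)\le C\Big(\tau+\frac{\sqrt k\,h}{\sqrt{\tau+h}}\Big).
$$
*Moreover, $\operatorname{err}_1(h,\mathcal R)\ge c\,h^{2/3}$ for every direction set $\mathcal R$.*

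Up to a logarithm, the loss in Theorem 3.2 occurs for a single function.

**Corollary 3.4.** *If $\max\{m,n\}\ge3$, there is $f\in\mathcal F$ such that*
$$
\max_{\mathcal G_h\cap B_1}\big(f^h_{\mathcal R_0}-f^{rc}\big)\ge c\,h^{2/5}|\log h|^{-4}
$$
*for all sufficiently small $h=2^{-j}$.*

*Remarks.*

(1) The warning in [Do] concerns an absolute tolerance $|\det R|<\tau$, and for this criterion it is justified. Let $m=n=2$ and $R\in\mathbb L_h$. If $0<\tau\le h^2$, only matrices in $\Lambda$ pass the test. If $\tau>h^2$, then $hI$ passes, and by Lemma 5.1 the worst-case error does not tend to zero.

(2) The proof of Theorem 3.1(i) uses only the coordinate directions and the lattice points nearest to rank-one matrices of length $\sqrt d\,h/\tau$. Thus $O(\tau^{-(m+n-2)})$ directions suffice.

(3) Section 3 of [Do] asks whether a function that is rank-one convex on the grid extends to a rank-one convex function. The function $f_h$ does not, even approximately. Suppose that $g$ is rank-one convex on $B_1$ and $|g-f_h|\le\eta$ at the grid points. Separate convexity gives $g\le f_h+\eta+\sqrt d\,h$ on $B_{1/32}$. This ball contains the laminate used to prove Theorem 3.2, so Jensen's inequality forces $\eta\ge c\,h^{2/5}$.

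(4) We do not know whether the exponent $2/5$ is sharp, or whether Theorems 3.1(ii) and 3.2 hold for $m=n=2$.

## 4. Convergence of the algorithm

The first lemma limits the damage done by inexact directions.

**Lemma 4.1.** *If $f\in\mathcal F$ and $\mathcal R\subset\mathcal R_\tau$, then $f^h_{\mathcal R}\ge f^{rc}-2\tau$ on $\mathcal G_h$.*

*Proof.* Let $u(F)$ be the infimum of $\mathbb Ef(Y)$ over all splitting processes from $F$ that stay in $\mathcal G_h$ and whose nonzero increments are steps. Then $u\le f$, and joining two processes by an initial splitting shows that $u$ is $\mathcal R$-convex. Hence $u\le f^h_{\mathcal R}$.

At each node of such a process the two increments have the form $t_\pm R$. Replace $R$ by a nearest point of $\Lambda$. This produces a laminate $X$ from $F$ on the same tree. The increments of the martingale $X-Y$ are at most $\tau$ times as long as those of $Y$. By (2.3), $\mathbb E|X-Y|^2\le4\tau^2$, and therefore
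$$
\mathbb Ef(Y)\ge\mathbb Ef(X)-2\tau\ge f^{rc}(F)-2\tau.\qquad\square
$$

For the opposite inequality we extend the discrete envelope to all of $\mathbb M$.

**Lemma 4.2.** *Let $f\in\mathcal F$, and let $\mathcal R$ contain the coordinate directions. There is a $C$-Lipschitz function $w:\mathbb M\to\mathbb R$ such that*

- *$w=f^h_{\mathcal R}$ on $\mathcal G_h\cap B_1$ and $w\le f+Ch$ on $B_1$;*
- *$\Delta_Rw\ge0$ on $\mathbb M$ for all steps with $|R|\le\frac12$.*

*Proof.* We may assume $f(0)=0$, so that $|f^h_{\mathcal R}|\le2$. The convex function $\psi(F)=16|F|-22$ is at most $-2$ on $B_{5/4}$ and at least $2$ outside $B_{3/2}$. Put $w=\max\{f^h_{\mathcal R},\psi\}$ on $\mathcal G_h$ and $w=\psi$ on the rest of $\mathbb L_h$.

If $w(F)>\psi(F)$, then $F\in B_{3/2}$. Thus (2.2) gives $\Delta_Rw\ge0$ on $\mathbb L_h$ for all steps with $|R|\le\frac12$. On each coordinate line of the lattice, $w$ is convex and agrees with $\psi$ far out. Its values at neighboring points therefore differ by at most $16h$.

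Now extend $w$ by multilinear interpolation. This operation preserves inequalities and commutes with lattice translations. The assertions follow once $\sqrt d\,h\le\frac14$. $\square$

Let $X$ be a symmetric laminate from $F$ with increments $\pm S_j$. Let $R_j$ be steps determined by the past, with $|R_j|\le\frac12$. If $Y$ starts at $F$ and has increments $\pm R_j$ with the same signs, then $w(F)\le\mathbb Ew(Y)$. Applying (2.3) to $X-Y$ yields
$$
w(F)\le\mathbb Ew(X)+C\Big(\sum_j\mathbb E|R_j-S_j|^2\Big)^{1/2}. \tag{4.1}
$$

Mollification of discrete subsolutions is a device of Krylov [Kr]. We need a kernel that creates no consistency error.

**Lemma 4.3.** *There is a probability density $\kappa$ on $\mathbb M$, with finite second moment, that has the following property. Let $v$ be continuous with at most quadratic growth, and suppose that $\Delta_Sv\ge0$ for all $S\in\Lambda$ with $|S|=\varepsilon$. Then $v*\kappa_\varepsilon$ is rank-one convex, where $\kappa_\varepsilon=\varepsilon^{-d}\kappa(\cdot/\varepsilon)$.*

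*Proof.* Choose a nonzero Schwartz function $\varphi\ge0$ whose Fourier transform has compact support. Let $\omega(F)=(1+|F|)^{-d-3}$. Since
$$
\omega(G)\le\frac{\omega(F-G)}{\omega(F)}\le\frac1{\omega(G)},
$$
we have $\varphi*\omega\ge c\,\omega$, and $|\psi*\omega|\le\|\psi/\omega\|_{L^1}\,\omega$ for every Schwartz function $\psi$.

For small $S$ define a real Schwartz function $\varphi_S$ by
$$
\widehat{\varphi_S}(\zeta)=\widehat\varphi(\zeta)\,\frac{t^2}{\sin^2t},\qquad t=\tfrac12\langle\zeta,S\rangle .
$$
Then $\Delta_S\varphi_S=\partial_S^2\varphi$, and $\varphi_S\to\varphi$ in the Schwartz topology as $S\to0$. Hence there is $r>0$ such that $\varphi_S*\omega\ge0$ whenever $|S|=r$. For these $S$,
$$
\partial_S^2(v*\varphi*\omega)=(\Delta_Sv)*(\varphi_S*\omega).
$$
Normalize $\varphi*\omega$ and rescale it so that $r$ becomes $1$. $\square$

*Proof of Theorem 3.1(i).* Let $\varepsilon=\sqrt d\,h/\tau$. The error never exceeds $3$, so we may assume $\varepsilon\le\frac13$. If $S\in\Lambda$, $|S|\ge\varepsilon$, and $R$ is a nearest point of $\mathbb L_h$, then
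$$
|R-S|\le\tfrac12\sqrt d\,h\le\tfrac\tau2|S|,\qquad\tfrac12|S|\le|R|\le\tfrac32|S|. \tag{4.2}
$$
In particular $\operatorname{def}R\le\tau$, so $R$ is a step.

Take $w$ from Lemma 4.2, and consider symmetric laminates whose nonzero increments have length $\varepsilon$. By (4.1), (4.2) and (2.3),
$$
w(F)\le\mathbb Ew(X)+C\tau\big(\mathbb E|X-F|^2\big)^{1/2}\le\mathbb E\big[w(X)+\tau|X-F|^2\big]+C\tau .
$$
Let $\tilde w(F)$ be the infimum of the last expectation over these laminates. Then $w-C\tau\le\tilde w\le w$, and translating laminates shows that $\tilde w$ is $C$-Lipschitz. The function
$$
v(F)=\tilde w(F)+\tau|F|^2=\inf\mathbb E\big[w(X)+\tau|X|^2\big]
$$
satisfies the hypothesis of Lemma 4.3, again because two laminates can be joined by an initial splitting.

Thus $v*\kappa_\varepsilon$ is rank-one convex, and on $B_1$ it differs from $w$ by at most $C(\tau+\varepsilon)$. For $F\in\mathcal G_h\cap B_1$ and an arbitrary laminate $X$ from $F$ in $B_1$, Jensen's inequality gives
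$$
f^h_{\mathcal R_\tau}(F)=w(F)\le\mathbb Ew(X)+C(\tau+\varepsilon)\le\mathbb Ef(X)+C(\tau+\varepsilon).
$$
Lemmas 2.2 and 4.1 complete the proof. $\square$

*Proof of the upper bound in Theorem 3.3.* Let $X$ be a laminate of order at most $k$ in $B_1$, starting from a grid point $F$. Replace each splitting into two points $A,B$ by a symmetric walk on the segment $[A,B]$. The walk makes moves of length $\min\{\frac13,\operatorname{dist}(\cdot,\{A,B\})\}$ until it reaches an endpoint.

By (2.3), the expected total number of moves of length $\frac13$ is at most $9$. Every shorter move ends the current walk with probability at least $\frac12$. The expected number of all moves is therefore at most $2k+9$. Each walk is a bounded martingale, so it reaches $A$ and $B$ with the original probabilities.

Consider a move $\pm S$. If $\tau>0$ and $|S|\ge\sqrt d\,h/\tau$, choose $R$ as in (4.2). Otherwise we round as in [Do, Lemma 4.1]: write $S=h\,a\otimes b$ with $|a|=|b|$, and round the entries of $a$ and $b$ towards zero. This gives $R\in\Lambda\cap\mathbb L_h$ with $|R|\le|S|$ and $|R-S|^2\le Ch|S|$. In both cases $|R|\le\frac12$ and
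$$
|R-S|^2\le\frac{Ch^2}{\tau+h}.
$$
Apply (4.1) to the first $J$ moves and let $J\to\infty$. We obtain
$$
f^h_{\mathcal R_\tau}(F)\le\mathbb Ef(X)+Ch+\frac{C\sqrt k\,h}{\sqrt{\tau+h}}.
$$
Now take the infimum over $X$ and use Lemma 4.1. $\square$

## 5. Examples

We begin by showing that a short step with a large defect always causes an error.

**Lemma 5.1.** *If $R$ is a step with $0<|R|\le\frac18$, then $\operatorname{err}_1(h,\mathcal R)\ge c\operatorname{def}R$.*

*Proof.* Passing to an integer multiple, we may assume $\frac18\le|R|\le\frac14$. By (2.1) there is a $2\times2$ minor $D$, taken with a suitable sign, such that $D(R)\le-c\operatorname{def}R$.

Let $f=\max\{D/4,|F|-\frac12\}$ on $B_1$ and $f=|F|-\frac12$ elsewhere. Then $f=D/4$ on $B_{1/4}$ and $f=|F|-\frac12$ outside $B_{3/4}$. Hence $f$ is $1$-Lipschitz and rank-one convex, with $f(0)=0$. On the other hand,
$$
f^h_{\mathcal R}(0)\le\tfrac12\big(f(R)+f(-R)\big)=\tfrac14D(R).\qquad\square
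$$

All three examples use sheared coordinates. For $0<\theta\le\frac12$, let $TF$ be obtained from $F$ by subtracting $\theta$ times the first row from the second, and then $\theta$ times the first column from the second. The map $T$ preserves rank, and
$$
\|T^{\pm1}\|\le3,\qquad|M(TR)|\le C|M(R)|.
$$
We denote the upper left blocks of $TF$ and $TR$ by
$$
\begin{pmatrix}x&p&q\\ s&y&z\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\dot x&\dot p&\dot q\\ \dot s&\dot y&\dot z\end{pmatrix}.
$$
The third column is needed only in sections 5.2 and 5.3, where we may assume $n\ge3$ after transposition. The arithmetic of the lattice enters through the length
$$
\ell=\frac h{4\theta^2}.
$$

**Lemma 5.2.** *If $R\in\mathbb L_h$ and $|\dot x|\le\ell$, then $\theta^2\dot x^2\le4\max\{\dot p^2,\dot s^2,|M(R)|\}$.*

*Proof.* Suppose $|\dot p|,|\dot s|<\frac12\theta|\dot x|$. We have $R_{11}=\dot x$, $R_{12}=\theta\dot x+\dot p$ and $R_{21}=\theta\dot x+\dot s$. Hence
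$$
\tfrac14\theta^2\dot x^2\le R_{12}R_{21}\le\tfrac94\theta^2\dot x^2.
$$
Since $R_{22}\in h\mathbb Z$, the number $|R_{11}R_{22}|$ is either zero or at least $h|\dot x|\ge4\theta^2\dot x^2$. In both cases $|R_{11}R_{22}-R_{12}R_{21}|\ge\frac14\theta^2\dot x^2$. $\square$

The next lemma turns a function that is almost convex along steps into one that is exactly so. Given $0<\delta\le1$, write
$$
[\nu]=\min\{|\nu|^2/\delta,\ |\nu|\}.
$$

**Lemma 5.3.** *Let $N:B_1\to\mathbb R^j$ and $V,W:B_1\to\mathbb R$ be $C$-Lipschitz and vanish at $0$, and let $|W-V|\le\frac13(\delta+|N|)$. Suppose that for every $F\in B_{1/8}$ and every step with $|R|\le\frac18$ there is a vector $\nu$ such that*
$$
N(F\pm R)=N(F)\pm\nu,\qquad\Delta_RV(F)\ge0,\qquad\Delta_RW(F)\ge-\tfrac1{32}[\nu].
$$
*Then there is $f\in\mathcal F$ with $\big|f(F)-|F|\big|\le\frac1{16}$ and with $\Delta_Rf\ge0$ on $\mathbb M$ for all steps $R$. For every laminate $X$ from $0$ in $B_{1/32}$ it satisfies*
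$$
\mathbb Ef(X)-f(0)\le c\,\mathbb E\big[W(X)+3|N(X)|^2/\delta\big]. \tag{5.1}
$$

*Proof.* Let
$$
U=\max\big\{W+\sqrt{\delta^2+|N|^2},\ V+2|N|\big\}.
$$
Where the first entry is the larger one, we have $2|N|<\frac43(\delta+|N|)$, that is, $|N|<2\delta$.

As a function of $N$, the square root has Hessian at least $(32\delta)^{-1}I$ on $\{|N|\le3\delta\}$. At a point with $|N|<2\delta$, its second difference with increment $\nu$ is therefore at least $[\nu]/32$. For $|\nu|\le\delta$ this is immediate. For larger $\nu$ it follows because the second difference is convex in $\nu$ and vanishes at $\nu=0$. By (2.2), $\Delta_RU\ge0$ on $B_{1/8}$ for all steps with $|R|\le\frac18$.

Choose a constant $A\ge1$ that bounds $|U|$ and its Lipschitz constant on $B_1$. Put
$$
f=\max\Big\{\frac U{32A},\ |F|-\frac1{16}\Big\}\ \text{ on }B_1,\qquad f=|F|-\frac1{16}\ \text{ elsewhere}.
$$
Then $f=U/(32A)$ on $B_{1/32}$ and $f=|F|-\frac1{16}$ outside $B_{3/32}$, so $f\in\mathcal F$. By (2.2) it remains to check $\Delta_Rf(F)\ge0$ for $F\in B_{3/32}$ and $|R|>\frac18$. In that case
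$$
f(F+R)+f(F-R)\ge2|R|-\tfrac18\ge2f(F).
$$
Finally, $U(0)=\delta$, and Young's inequality gives $U\le\delta+W+3|N|^2/\delta$. This proves (5.1). $\square$

### 5.1. A short simple laminate

Here we prove the lower bounds in Theorem 3.3.

**Proposition 5.4.** *Suppose that $\ell\le\frac1{48}$ and that all steps with $|R|\le\frac18$ have defect at most $\theta^2/200$. Then $\operatorname{err}_1(h,\mathcal R)\ge c\,h/\theta$.*

*Proof.* Let $N(F)$ consist of all entries of $TF$ except $x$, and let $\nu=N(R)$. Every step with $|\dot x|\le\ell$ satisfies
$$
|\nu|\ge\tfrac12\theta|\dot x|. \tag{5.2}
$$
Otherwise $0<|R|\le6|\dot x|\le\frac18$, and Lemma 5.2 with (2.1) would give $\theta^2\dot x^2\le\frac{144}{200}\theta^2\dot x^2$.

Put $\lambda=\ell/3$, $\delta=\theta\lambda$ and $U=\max\{g,g_1\}$, where
$$
g=|N|+(|x|-\lambda)^+,\qquad g_1=\frac\delta8\Big(1-\frac{x^2}{\lambda^2}+4\min\Big\{\frac{|N|^2}{\delta^2},1\Big\}\Big).
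$$
On the set $\Omega=\{g_1>g\}$ we have $|N|<\frac58\delta$ and $|x|<\lambda$. A point $F\in\Omega$ can be split in the rank-one direction $T^{-1}(e_1\otimes e_1)$ into two points of $B_1$ with $x=\pm\lambda$. At both of them $U$ equals $g(F)$. Since $g$ is convex, $U^{rc}=g$ and $U/C\in\mathcal F_1$.

We claim that $U$ is $\mathcal R$-convex. If $|\dot x|\le\ell$, then by (5.2) the function $g_1$ is convex in the direction $R$ on $\{|N|<\delta\}$. Hence $U$ is convex in this direction everywhere. If $|\dot x|>\ell$ and $F\in\Omega$, then $U(F\pm R)\ge\lambda\ge U(F)$. Points outside $\Omega$ are covered by (2.2).

The algorithm thus leaves $U/C$ unchanged, and the error at $0$ is $\delta/(8C)\ge c\,h/\theta$. $\square$

For an arbitrary direction set take $\theta=h^{1/3}$. Either Proposition 5.4 or Lemma 5.1 then gives $\operatorname{err}_1(h,\mathcal R)\ge c\,h^{2/3}$.

For $\mathcal R_\tau$ take $\theta^2=200(\tau+h)$. If $\theta\le\frac12$, Proposition 5.4 gives the lower bound $c\,h/\sqrt{\tau+h}$. If $\tau\ge32h$, the matrix $h(\lceil1/\tau\rceil e_1\otimes e_1+e_2\otimes e_2)$ has length at most $\frac18$ and defect in $[\tau/3,\tau]$, so Lemma 5.1 gives the lower bound $c\,\tau$. When one of these two conditions fails, the other holds, and its bound dominates the missing one up to a constant. This completes the proof of Theorem 3.3. $\square$

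### 5.2. A laminate with many short splittings

*Proof of Theorem 3.2.* We apply Lemma 5.3 with $\mathcal R=\mathcal R_0$. Let
$$
\alpha=10^{-4},\qquad\beta=\frac{\alpha^2}6,\qquad\theta=\delta=\Big(\frac{\beta^{1/4}h}4\Big)^{2/5},\qquad\varepsilon=\sqrt\delta .
$$
Then $\ell^2=\delta/\sqrt\beta$. Define
$$
N=(p,\ q,\ s,\ z-xy+ps),\qquad V=0,\qquad W=\delta\Big(\alpha\,y\cos\frac{\pi x}\varepsilon+\beta x^2\Big).
$$
These functions are $C$-Lipschitz on $B_1$, and $|W|\le\delta/128$ there.

*Step 1: the hypotheses of Lemma 5.3.* Let $F\in B_{1/8}$, and let $R$ be a step with $|R|\le\frac18$. Minors are affine on rank-one lines, so $N(F\pm R)=N(F)\pm\nu$ with
$$
\nu=(\dot p,\ \dot q,\ \dot s,\ \dot z-x\dot y-y\dot x+p\dot s+s\dot p).
$$
If $|\nu|\ge\delta$, then $|\Delta_RW|\le\delta/32\le[\nu]/32$. We may therefore assume $|\nu|\le\delta$, so that $[\nu]=|\nu|^2/\delta$.

Since $R\in\Lambda$, we have $\dot x\dot y=\dot p\dot s$ and $\dot x\dot z=\dot q\dot s$. Hence $|\dot x\dot y|,|\dot x\dot z|\le|\nu|^2$. It follows that
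$$
|y\dot x|\le5|\nu|. \tag{5.3}
$$
Indeed, all entries of $TF$ are at most $1$ in modulus, which settles the case $|\dot x|\le|\nu|$. Otherwise $|\dot y|,|\dot z|\le|\nu|$, and (5.3) follows from the formula for the last component of $\nu$.

The product rule for second differences gives
$$
\Delta_RW\ge2\beta\delta\dot x^2-\alpha|y|\min\{\pi^2\dot x^2,4\delta\}-2\pi\alpha\varepsilon|\nu|^2 .
$$
If $|\dot x|\le\ell$, Lemma 5.2 yields $|\dot x|\le2|\nu|/\delta$. By (5.3) we get $|y|\dot x^2\le10[\nu]$, and so
$$
\Delta_RW\ge-(10\pi^2+2\pi)\alpha[\nu]\ge-[\nu]/32.
$$
If $|\dot x|>\ell$, then (5.3) yields
$$
4\alpha\delta|y|\le\frac{20\alpha\delta}{\ell^2}|\nu||\dot x|=20\alpha\sqrt\beta\,|\nu||\dot x|\le2\beta\delta\dot x^2+50\alpha^2[\nu].
$$
Again $\Delta_RW\ge-[\nu]/32$. Let $f_h$ be the function provided by Lemma 5.3.

*Step 2: the laminate.* Only the entries $x,y,z$ of $TF$ will be nonzero. Put
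$$
\gamma=\frac\alpha3,\qquad\rho=\frac1{400},\qquad k=\Big\lfloor\frac{\rho^2}{4\delta}\Big\rfloor .
$$
Start at $0$ and carry out the following two rank-one splittings for $j=0,\dots,k-1$.

(a) Split in the direction $(\dot x,\dot y,\dot z)=(0,1,x)$ so that $y$ becomes $(-1)^j\gamma\delta$ or $-(-1)^j\rho$. In the second case stop.

(b) Split in the direction $(1,0,0)$ so that $x$ changes by $\pm\varepsilon$. Stop if $|x|\ge\rho$.

Splitting (a) is possible because just before it $y$ equals $0$ or $-(-1)^j\gamma\delta$. Throughout the process $|x|\le\rho+\varepsilon$, $|y|\le\rho$ and $|z-xy|\le k\gamma\delta\varepsilon\le\varepsilon$. For small $h$ the laminate therefore stays in $B_{1/32}$.

Let $J$ be the number of splittings of type (b) that are performed. The probability of stopping in some splitting (a) is at most $2k\gamma\delta/\rho\le\frac14$. By Chebyshev's inequality, the probability of stopping in some splitting (b) is at most $k\delta/\rho^2\le\frac14$. Hence $\mathbb EJ\ge k/2$, and $t:=\delta\,\mathbb EJ\ge c$.

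A splitting (a) leaves $x$ and $N$ unchanged and preserves the conditional mean of $y\cos(\pi x/\varepsilon)$. A splitting (b) changes $y\cos(\pi x/\varepsilon)$ from $\gamma\delta$ to $-\gamma\delta$, and it changes $z-xy$ by $\pm\gamma\delta\varepsilon$. At the end, therefore,
$$
\mathbb E\Big[y\cos\frac{\pi x}\varepsilon\Big]=-2\gamma t,\qquad\mathbb Ex^2=t,\qquad\mathbb E|N|^2=\gamma^2\delta^2t .
$$
Consequently
$$
\mathbb E\big[W+3|N|^2/\delta\big]=\delta t\,(-2\alpha\gamma+\beta+3\gamma^2)=-\beta\delta t .
$$
By (5.1), $\mathbb Ef_h(X)\le f_h(0)-c\,h^{2/5}$. $\square$

*Proof of Corollary 3.4.* Let $h_j=2^{-j}$ and $r_j=1/(8j^2)$, and let $P_j$ be a point of $\mathbb L_{h_j}$ nearest to $j^{-1}e_1\otimes e_1$. For $j\ge j_0$ the balls $P_j+B_{r_j}$ are disjoint subsets of $B_1$, and $h_j/r_j\le h_0$. With $Z=(F-P_j)/r_j$ define
$$
w_j(F)=|F|^2+r_j^2\Big(\tfrac18+\tfrac12f_{h_j/r_j}(Z)-|Z|^2\Big).
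$$
The quadratic terms cancel. Thus $w_j$ is $4$-Lipschitz, and it is $\mathcal R_0$-convex on $\mathcal G_{h_j}$. The expression in parentheses is positive for $|Z|\le\frac1{32}$ and negative for $|Z|\ge1$.

Put $f=\frac14\max\{|F|^2,\sup_{j\ge j_0}w_j\}$ on $B_2$ and $f=|F|-1$ elsewhere. Then $f\in\mathcal F$ and $f^{h_j}_{\mathcal R_0}\ge w_j/4$, while $f=w_j/4$ on $P_j+B_{r_j/32}$. The rescaled laminate of Step 2 shows that the error at $P_j$ is at least
$$
c\,r_j^2(h_j/r_j)^{2/5}\ge c\,j^{-4}h_j^{2/5}.\qquad\square
$$

### 5.3. A staircase that no direction set resolves

It remains to prove Theorem 3.1(ii). We use Šverák's three-dimensional subspace [Sv] and a laminate of staircase type (compare [CFM]). The building blocks are products of positive parts, which are familiar from separate convexity (see, e.g., [MP]).

Let $K=1000$. Let $\phi\in C^1(\mathbb R)$ vanish on $(-\infty,\delta]$, with $\phi''=2+1/K$ on $(\delta,(K+1)\delta)$ and $\phi''=2$ beyond. Then
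$$
|\phi(t)-(t^+)^2|\le2\delta|t|\ \text{ for all }t,\qquad\phi(t)\le t^2-\delta t\ \text{ for }t\ge\delta. \tag{5.4}
$$
Writing $a^-=\max\{-a,0\}$, we define
$$
v(x,y,z)=\phi(t)-ab+2a^-b^-,\qquad a=x-y,\quad b=x-z,\quad t=\max\{a,b\}.
$$

**Lemma 5.5.** *Let $\mu=|\dot x\dot y|+|\dot x\dot z|+|\dot y\dot z|$. Then $\Delta_Rv\ge-2\dot x^2-2\mu$. If $\dot x^2\le4\mu$ or $|\dot x|\ge K\delta$, then $\Delta_Rv\ge-10\mu$.*

*Proof.* On the line $r\mapsto F+rR$ the function $v$ is piecewise quadratic, and its derivative jumps only upwards. Moreover,
$$
\Delta_Rv=\int(1-|r|)^+\,v''(dr).
$$
The term $\phi(t)$ is convex, and the remaining terms are piecewise equal to $\pm ab$. Thus $v''\ge-2|\dot a\dot b|\ge-2\dot x^2-2\mu$. This proves the first assertion, and also the second when $\dot x^2\le4\mu$.

Now let $\dot x^2>4\mu$ and, without loss of generality, $\dot x\ge K\delta$. Then $\dot a,\dot b\in[\frac34\dot x,\frac54\dot x]$, so $t$ increases along the line and has a single zero $r_0$.

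Where $t<0$ we have $v''=2\dot a\dot b\ge\dot x^2$. Where $t>\delta$ and, say, $t=a$, we have
$$
v''=2(\dot x-\dot y)(\dot z-\dot y)+(\phi''-2)\dot a^2\ge-2\mu+\tfrac12(\phi''-2)\dot x^2 .
$$
Use the variable $\xi=(r-r_0)\dot x/\delta$, so that $\frac34\xi\le t/\delta\le\frac54\xi$ for $\xi\ge0$. The bounds on $v''$ give
$$
\frac{\Delta_Rv+2\mu}{\delta^2}\ \ge\ \int_{-\infty}^0\Theta\,d\xi-2\int_0^2\Theta\,d\xi+\frac1{2K}\int_2^{K/2}\Theta\,d\xi ,
$$
where $\Theta=(1-|r|)^+\dot x/\delta$. As a function of $\xi$, this is a tent with slopes $\pm1$ and height at least $K$.

Let $H=\max_{[0,2]}\Theta$. The middle term is at least $-4H$, and we may assume $H>0$. There are three cases.

- If $H\ge12$, the first term is at least $\frac12(H-2)^2\ge4H$.
- If $H<12$ and the apex lies to the left of $[0,2]$, then $\Theta\ge-\xi$ on $[-10,0]$. The first term is at least $50$.
- If $H<12$ and the apex lies to the right of $[0,2]$, then $\Theta\ge\xi-2$ on $[2,K/2]$. The last term is at least $498^2/4000>48$.

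In each case $\Delta_Rv\ge-2\mu$. $\square$

*Proof of Theorem 3.1(ii).* Let $\delta=\sqrt{h/(4K)}$ and $\theta=\sqrt\delta$, so that $\ell=K\delta$. Let $\eta\in(0,1)$ be a small constant, to be fixed below. By Lemma 5.1 we may assume that all steps with $|R|\le\frac18$ have defect at most $\eta\delta$. In what follows $R$ is such a step.

Let $N(F)$ consist of $p$, $q-z$, $s$ and all entries of $TF$ outside the upper left block. Put $\nu=N(R)$.

*Step 1: second differences of $v$.* By (2.1), the minors $\dot x\dot y-\dot p\dot s$, $\dot x\dot z-\dot q\dot s$ and $\dot p\dot z-\dot q\dot y$ are bounded in modulus by $C\eta\delta|R|^2$. Therefore
$$
\mu\le C|\nu||R|+C\eta\delta|R|^2\le C\eta^{-1}[\nu]+C\eta\delta|R|^2 .
$$

Suppose that $\dot x^2>4\mu$ and $|\dot x|<K\delta$. Then $|R|\le C(|\dot x|+|\nu|)$, and Lemma 5.2 gives
$$
\delta\dot x^2\le4|\nu|^2+C\eta\delta(\dot x^2+|\nu|^2).
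$$
For small $\eta$ we obtain $\dot x^2\le C|\nu|^2/\delta$. Together with $|\dot x|<K\delta$ this implies $\dot x^2\le C[\nu]$. By Lemma 5.5 we now have, in all cases,
$$
\Delta_Rv\ge-C\eta^{-1}[\nu]-C\eta\delta|R|^2. \tag{5.5}
$$

*Step 2: the comparison function.* Let $l_1=y-z$, $l_2=q-x$, $l_3=x-y+p-s$, and
$$
v_0=l_1^+l_2^-+l_2^+l_3^-+l_3^+l_1^- .
$$
On $\{N=0\}$ we have $v_0=(t^+)^2-ab+2a^-b^-$, as one checks by distinguishing which of $x,y,z$ is smallest. By (5.4), $|v-v_0|\le C(\delta+|N|)$ on $B_1$.

Modulo linear combinations of the three minors of the block,
$$
\begin{aligned}
-l_1l_2&\equiv(q-p)(z-s),\\
-l_2l_3&\equiv(x+p)(x-s-q+z),\\
-l_3l_1&\equiv(y+s)(y-p+q-z).
\end{aligned}
$$
In each product on the right the two factors differ by at most $\sqrt3\,|N|$, so the product is at least $-|N|^2$. Along a line with direction $R$, the second derivative of $l_i^+l_j^-$ is at least $2\min\{-l_i(R)l_j(R),0\}$ in the sense of measures. Hence
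$$
\Delta_Rv_0\ge-6|\nu|^2-C\eta\delta|R|^2. \tag{5.6}
$$

Fix $\eta$ so small that Step 1 applies and $C\eta\le2$ in (5.5) and (5.6). For a sufficiently small constant $\alpha>0$, the functions
$$
W=\alpha\big(v+\delta|F|^2\big),\qquad V=\alpha\big(v_0+3|N|^2+\delta|F|^2\big)
$$
then satisfy the hypotheses of Lemma 5.3. The resulting function $f\in\mathcal F$ has $f^h_{\mathcal R}=f$ on $\mathcal G_h$.

*Step 3: the laminate.* On the subspace $\{N=0\}$, the coordinate directions of $x$, $y$ and $z$ have rank one. Let $\rho=1/400$, and let $k$ be a large integer. Start at $0$ and cycle $k$ times through $x,y,z$. At each turn, decrease the current coordinate by $\rho/k$ with probability $k/(k+1)$. Otherwise increase it by $\rho$ and stop. This defines a laminate $X$ in $B_{6\rho}\subset B_{1/32}$.

The probability of stopping is $1-(1+1/k)^{-3k}\ge\frac78$. Since $x$ comes first in each cycle, the process stops at a turn of $x$ with probability at least $\frac14$. In that event $(a,b)$ is within $O(1/k)$ of $(\rho,\rho)$, where $v\le-\delta\rho$ by (5.4). In every other event $(a,b)$ is within $O(1/k)$ of $(-\rho,0)$, $(0,-\rho)$ or $(0,0)$, where $v=0$.

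For large $k$ it follows that
$$
\mathbb EW(X)\le\alpha\delta\big(36\rho^2-\tfrac15\rho\big)\le-c\,\delta .
$$
Since $N(X)=0$, inequality (5.1) gives $f^h_{\mathcal R}(0)-f^{rc}(0)\ge c\,h^{1/2}$. $\square$

## REFERENCES

[AH] R. Aumann and S. Hart, *Bi-convexity and bi-martingales*, Israel J. Math., 54 (1986), pp. 159–180.

[BKN] D. Balzani, M. Köhler, T. Neumeier, M. A. Peter, and D. Peterseim, *Multidimensional rank-one convexification of incremental damage models at finite strains*, arXiv:2211.14318.

[Ba] S. Bartels, *Linear convergence in the approximation of rank-one convex envelopes*, M2AN Math. Model. Numer. Anal., 38 (2004), pp. 811–820.

[CFM] S. Conti, D. Faraco, and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal., 175 (2005), pp. 287–300.

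[Do] G. Dolzmann, *Numerical computation of rank-one convex envelopes*, SIAM J. Numer. Anal., 36 (1999), pp. 1621–1635.

[DW] G. Dolzmann and N. J. Walkington, *Estimates for numerical approximations of rank one convex envelopes*, Numer. Math., 85 (2000), pp. 647–663.

[GT] A. Guerra and R. Teixeira da Costa, *Numerical evidence towards a positive answer to Morrey's problem*, arXiv:2006.09063.

[Kr] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations*, St. Petersburg Math. J., 9 (1998), pp. 639–650.

[MP] J. Matoušek and P. Plecháč, *On functional separately convex hulls*, Discrete Comput. Geom., 19 (1998), pp. 105–130.

[MS] S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. (2), 157 (2003), pp. 715–742.

[OR] A. M. Oberman and Y. Ruan, *A partial differential equation for the rank one convex envelope*, Arch. Ration. Mech. Anal., 224 (2017), pp. 955–984.

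[Sv] V. Šverák, *Rank-one convexity does not imply quasiconvexity*, Proc. Roy. Soc. Edinburgh Sect. A, 120 (1992), pp. 185–189.
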